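# The Most Powerful Valid Transformation of a Surrogate Marker

Claude

*Autonomous unpublished manuscript*

## Summary

A trial that replaces its primary outcome $Y$ by a function $g(S)$ of a surrogate marker should be as powerful as possible without declaring ineffective treatments effective. Wang, Parast, Tian and Cai (2025) proposed judging $g$ by its relative power (RP), but chose $g$ by minimizing a prediction error. We maximize RP itself. We characterize the transformations that remain valid when the marker distribution under treatment changes in a future trial, and we find the most powerful one. It is an affine function of the probability of treatment given $S$, truncated at the outcome regression of the treated arm. Its RP is never smaller than that of their transformation when theirs is valid, and the gain in efficiency is unbounded. Under local alternatives it attains the power envelope of all valid tests based on the marker. We also give a semiparametrically efficient estimator of the maximal RP, allowing multivariate markers and different supports in the two arms. For a $d$-dimensional marker, root-$n$ estimation over Hölder classes is possible exactly when the smoothness is at least $d/2$.

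## 1 Introduction

A surrogate marker can shorten a clinical trial, since it is available before the primary outcome. It can also reduce the number of patients, since it may be less noisy. The second benefit depends on which function of the marker is analyzed. That choice is limited by the surrogate paradox, in which a treatment improves the marker but harms the outcome (Chen et al., 2007; VanderWeele, 2013).

Following Prentice (1989) and Freedman et al. (1992), markers are often evaluated by the proportion of the treatment effect that they explain (PTE). Several model-free methods replace the marker by a prediction of the outcome. These include the control-arm regression of Parast et al. (2019), the arm-specific regressions of Price et al. (2018), the surrogate index of Athey et al. (2019), and the transformation of Wang et al. (2020). The last was extended to several markers by Wang et al. (2023).

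The closest work is Wang et al. (2025), whose arXiv version we follow. They minimize the prediction error in the treated arm subject to unbiasedness in the control arm, and obtain an explicit transformation $g_{\rm opt}$. They show that its PTE lies in $[0,1]$ under two ordering conditions, introduce RP, and give a root-$n$ expansion for a kernel estimator of RP with a smooth scalar marker. RP is used to assess $g_{\rm opt}$, but plays no part in selecting it.

Later constructions also target prediction. Liu et al. (2026) maximize the worst-case explained variance of the individual treatment effect over cross-arm dependence structures. Margueritte et al. (2026) match conditional average effects. In online experimentation, Tripuraneni et al. (2023) and Jeunen and Ustimenko (2024) do take sensitivity into account, combining finitely many metrics with the help of a collection of past experiments. To our knowledge, the largest RP attainable by a valid transformation has not been determined.

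In this paper we determine it. Theorem 1 gives the maximizer in closed form, together with a necessary and sufficient condition for a useful valid transformation to exist. It implies that $g_{\rm opt}$ can typically be made more powerful without any loss of PTE. Theorem 2 shows that more general tests gain nothing under local alternatives. Theorems 3 and 4 give efficient inference and the exact smoothness threshold for root-$n$ estimation.

We use several established ideas. Truncated likelihood ratios and least favorable null distributions go back to Huber (1965). The estimator uses cross-fitted orthogonal scores (Chernozhukov et al., 2018) and the perturbation theory of saddle values (Shapiro, 2008). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). All proofs are in the Supplementary Materials.

## 2 Identifying and Estimating the Most Powerful Transformation

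### 2.1 Notation, Setting, and Assumptions

The existing trial consists of $n$ independent copies of $O=(Y,S,A)$. Treatment $A\in\{0,1\}$ is randomized with probability $1/2$, the outcome $Y$ lies in $[0,1]$, and $S$ takes values in an arbitrary measurable space. Write $E_a$ for expectation in arm $a$, $F_a$ for the law of $S$ in that arm, and $F=(F_0+F_1)/2$. Let
$$
\mu_a=E_aY,\qquad m_a(s)=E_a(Y\mid S=s),\qquad u=m_1-\mu_0,
$$
$$
\pi(s)=P(A=1\mid S=s),\qquad q=dF_0/dF=2(1-\pi).
$$
We assume throughout that $\Delta=\mu_1-\mu_0>0$ and that $F_0$ and $F_1$ are not mutually singular.

Put $\Omega_1=\{\pi>0\}$ and $D_0=\{\pi=0\}$, and let $r=(1-\pi)/\pi$ be the density ratio on $\Omega_1$. On $D_0$ we read $m_1$, $u$ and $tu$ as $+\infty$ for all $t\ge0$, so that upper bounds involving them are void there. Relations between functions hold $F$-almost everywhere, and $\|\cdot\|$ is the $L^2(F)$ norm.

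For a nonconstant $g\in L^2(F)$ define
$$
\Delta_g=E_1g-E_0g,\qquad \sigma_g^2=2\,{\rm var}_1(g)+2\,{\rm var}_0(g),\qquad e_g=\Delta_g/\sigma_g .
$$
Define $\sigma$ in the same way from $Y$, and let ${\rm PTE}_g=\Delta_g/\Delta$. The relative power of Wang et al. (2025) is
$$
{\rm RP}_g(n_1,n_2)=\frac{\Phi(n_1^{1/2}e_g-1.96)}{\Phi(n_2^{1/2}\Delta/\sigma-1.96)} .
$$
Maximizing the effect size $e_g$ therefore maximizes RP at all sample sizes at once.

Wang et al. (2025) require $0\le\Delta_g\le\Delta$. In a single trial, any $g$ with $\Delta_g>0$ meets this requirement after rescaling. It becomes a real restriction when it must also hold in future trials.

We describe a future trial by $Q=(\varepsilon,G,R)$, with $\varepsilon\in[0,1]$. A fraction $1-\varepsilon$ of the patients is unaffected by the assignment, for instance through nonadherence, and has marker law $G$. Under control, the remaining patients behave like the existing controls. Under treatment they have marker law $R$ and outcome regression $m_1$. The laws $G$ and $R$ are arbitrary, except that they have bounded densities with respect to $F$ and $R(\Omega_1)=1$. The two arms thus have marker laws $(1-\varepsilon)G+\varepsilon F_0$ and $(1-\varepsilon)G+\varepsilon R$, and
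$$
\Delta(Q)=\varepsilon\int u\,dR,\qquad \Delta_g(Q)=\varepsilon\int(g-E_0g)\,dR. \tag{1}
$$
A replication of the existing trial has $\varepsilon=1$ and $R=F_1$.

We call $g$ *valid* if $\Delta_g(Q)\le0$ whenever $\Delta(Q)\le0$. An invalid $g$ would, in some large future trial, declare an ineffective treatment effective with probability near one. We call $g$ *calibrated* if
$$
E_0g=\mu_0\qquad\text{and}\qquad g\le m_1 .
$$
The first condition is the constraint used by Wang et al. (2025). Given the first, (1) shows that the second is equivalent to $\Delta_g(Q)\le\Delta(Q)$ for every $Q$.

We make two assumptions.

- **(A1)** $F_1(m_1<\mu_0)>0$.
- **(A2)** Either $F_0(D_0)>0$, or $F_0(D_0)=0$ and $\delta:=E_0(m_1-m_0)>0$.

Assumption (A1) says that a harmful future trial is possible. Remark 2 discusses (A2).

### 2.2 Identifying $g_*$

**Lemma 1.** *Under (A1), $g$ is valid if and only if $g-E_0g\le tu$ for some $t\ge0$. In particular, every valid $g$ with $\Delta_g>0$ is an increasing affine function of a calibrated transformation.*

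For $t\ge0$ and $\beta\in\mathbb R$ define
$$
k_{t,\beta}=\min(tu,\,1-\beta q),\qquad v_{t,\beta}=(1-\beta q-tu)_+,
$$
$$
\Lambda(t,\beta)=E\{(1-\beta q)^2-v_{t,\beta}^2\}. \tag{2}
$$
The function $\Lambda$ is concave in $t$ and convex in $\beta$. Let $\bar\tau=1$ if $F_0(D_0)>0$, and otherwise let $\bar\tau=1-\delta/(\Delta\|r\|_\infty)$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) The supremum of PTE over calibrated transformations is $\bar\tau$. A valid $g$ with $\Delta_g>0$ exists if and only if $\bar\tau>0$.*

*(b) If $\bar\tau>0$, then $\Lambda$ has a saddle point $(t_*,\beta_*)$ with $t_*>0$ and value $\psi\in(0,1/2)$. The transformation*
$$
g_*(s)=\min\Big\{m_1(s),\ \mu_0+\frac{1-\beta_*q(s)}{t_*}\Big\} \tag{3}
$$
*is calibrated and has $0<{\rm PTE}_{g_*}\le1$. Every nonconstant valid $g$ satisfies*
$$
e_g\le e_{g_*}=\Big(\frac{\psi}{1-2\psi}\Big)^{1/2},
$$
*with equality only if $g$ is an increasing affine function of $g_*$.*

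*(c) Let $0<\tau<\bar\tau$. Among calibrated $g$ with ${\rm PTE}_g\ge\tau$, the maximum of $e_g$ is attained. Every maximizer has the form $\min(m_1,a+b\pi)$ for constants $a$ and $b$.*

From now on we assume (A1), (A2) and $\bar\tau>0$, and we write ${\rm RP}_*={\rm RP}_{g_*}$.

**Remark 1.** The affine term in (3) separates the two arms. The truncation ensures that no marker value is credited with more than the mean outcome that treated patients have at that value. The two constants solve
$$
E_0k_{t,\beta}=0,\qquad \int_{\Omega_1}u\,v_{t,\beta}\,dF=0 . \tag{4}
$$
The theorem needs no monotonicity, smoothness, common support or assumption on the cross-arm dependence.

**Remark 2.** Suppose that (A2) fails. If $\delta<0$, no calibrated transformation exists, because calibration implies $0=E_0g-\mu_0\le\delta$. If $\delta=0$, every calibrated $g$ equals $m_1$ almost surely under $F_0$. With a common support there is then nothing to optimize.

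### 2.3 Estimating $g_*$

We use the following conditions, with constants $c_0>0$ and $M<\infty$.

- **(B1)** The set $\Omega_1$ is known and $\pi\ge c_0$ on it. Also $\sigma\ge c_0$, $c_0\le\psi\le1/2-c_0$, and all saddle points of $\Lambda$ lie in the interior of $\Theta=[0,M]\times[-M,M]$.
- **(B2)** We have estimators with $\hat\pi\in[c_0,1]$ and $\hat m\in[0,1]$ on $\Omega_1$, and $\hat\pi=0$ on $D_0$. Their $L^2(F)$ errors for $\pi$ and $m_1$ on $\Omega_1$ are $O_p(r_n)$, where $r_n\to0$.

For a fixed law, the second sentence of (B1) holds once $c_0$ is small and $M$ is large.

Given trial values $(\mu,\bar\pi,\bar m)$ for $(\mu_0,\pi,m_1)$, let $\bar k$ and $\bar v$ be the corresponding versions of $k_{t,\beta}$ and $v_{t,\beta}$. Put
$$
\ell_{t,\beta}(O;\mu,\bar\pi,\bar m)=2\bar k-\bar k^2-4\beta(1-A)\bar k+2t\bar v\,\frac{A(Y-\bar m)}{\bar\pi}, \tag{5}
$$
where functions are evaluated at $S$ and the last term is zero on $D_0$.

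Split the sample into a fixed number $K\ge2$ of equal folds. Let $\hat\pi_j$ and $\hat m_j$ be fitted without fold $j$, and let $\hat E_{aj}$ be the sample mean over arm $a$ of fold $j$. With $\hat\mu_0$ the control-arm mean of $Y$, define
$$
\hat\Lambda(t,\beta)=\frac1{2K}\sum_{j=1}^K\sum_{a=0}^1\hat E_{aj}\,\ell_{t,\beta}(O;\hat\mu_0,\hat\pi_j,\hat m_j),\qquad
\hat\psi=\max_{0\le t\le M}\min_{|\beta|\le M}\hat\Lambda(t,\beta).
$$
Let $\hat t$ attain the maximum, and let $\hat\beta$ attain the minimum at $\hat t$.

A plug-in version of (3) need not be valid, so we make a small correction. Let $\underline m$ take values in $[0,1]$ on $\Omega_1$ and be fitted without fold 1. Suppose that it is $L^2$-consistent for $m_1$ on $\Omega_1$ and that $P(\underline m\le m_1)\to1$, as for a suitable lower confidence band. Set $\underline m=+\infty$ on $D_0$ and
$$
\hat g_x=\min\big[\underline m,\ \hat\mu_0+x+\{1-2\hat\beta(1-\hat\pi_1)\}/\hat t\,\big].
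$$
Let $\hat g=\hat g_{\hat x}$, where $\hat x$ is the smallest $x\in[0,1]$ with $\hat E_{01}\hat g_x\ge\hat\mu_0+n^{-1/2}\log n$.

**Proposition 1.** *Under (B1) and (B2), with probability tending to one, $\hat g$ is well defined and $\Delta_{\hat g}(Q)\le\Delta(Q)$ for all $Q$ simultaneously. Moreover ${\rm RP}_{\hat g}\to{\rm RP}_*$ in probability.*

## 3 Evaluating Surrogacy Using Maximal Relative Power

### 3.1 Comparison with Existing Transformations

The transformation of Wang et al. (2025) satisfies $E_0g_{\rm opt}=\mu_0$ and equals $m_1+\lambda r$ on $\Omega_1$, for a constant $\lambda$. Hence
$$
\Delta-\Delta_{g_{\rm opt}}=-\lambda F_0(\Omega_1).
$$
Their requirement $\Delta_{g_{\rm opt}}\le\Delta$ is thus equivalent to $\lambda\le0$, which is equivalent to $g_{\rm opt}$ being calibrated. Theorem 1 gives the following comparison.

**Corollary 1.** *Suppose that $g_{\rm opt}\in L^2(F)$ and $0<{\rm PTE}_{g_{\rm opt}}\le1$. Then ${\rm RP}_*\ge{\rm RP}_{g_{\rm opt}}$ at all sample sizes, with strict inequality unless $g_{\rm opt}$ is an affine function of $g_*$. If in addition ${\rm PTE}_{g_{\rm opt}}<\bar\tau$ and $g_{\rm opt}$ is not of the form $\min(m_1,a+b\pi)$, then some calibrated transformation has a PTE at least as large and a strictly larger RP.*

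When $F_0(D_0)=0$ we have ${\rm PTE}_{g_{\rm opt}}=1-\delta/(\Delta E_0r)$. This is less than $\bar\tau$ unless $r$ is constant under $F_0$. Section 5 shows that the gain in efficiency from using $g_*$ is unbounded.

Other proposals are covered in the same way. Suppose that the arms share a support and that $m_0\le m_1$. Then $m_0$ and $m=E(Y\mid S)$ are valid, by Lemma 1 with $t=1$. So is the transformation $m+\lambda'(1-\pi)$ of Wang et al. (2020), because its constraint $E_0g=\mu_0$ forces $\lambda'\le0$. None of these has RP above ${\rm RP}_*$.

### 3.2 Optimality Among All Tests in a Future Trial

A future trial could use a test other than a comparison of means. To study this possibility, let $Q_\varepsilon=(\varepsilon,F,F_1)$. This is the existing trial with its effect diluted: each patient receives the assigned treatment with probability $(1+\varepsilon)/2$, and the other treatment otherwise. Fix $\alpha\in(0,1/2)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\rho=\{\psi/(1-\psi)\}^{1/2}$.

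**Theorem 2.** *Let $\phi_N$ be any tests based on $N$ future observations of $(S,A)$. They may depend on the law of the existing trial. If*
$$
\limsup_{N\to\infty}\ \sup_{Q:\,\Delta(Q)\le0}E_Q\phi_N\le\alpha, \tag{6}
$$
*then for every $c>0$,*
$$
\limsup_{N\to\infty}E_{Q_{c/\sqrt N}}\,\phi_N\le\Phi(c\rho-z_\alpha).
$$
*The test that rejects when $N^{1/2}\hat\Delta_{g_*}>z_\alpha\max(\hat\sigma_{g_*},1/\log N)$ satisfies (6) and attains this bound for every $c$.*

Here $\hat\Delta_{g_*}$ and $\hat\sigma_{g_*}$ are the sample versions in the future trial. The floor $1/\log N$ only protects against null trials in which $g_*(S)$ is nearly constant.

## 4 Estimation and Inference for the Maximal RP

Fix $n_1$ and $n_2$. Let $\widehat{\rm RP}$ be obtained by substituting $\hat\psi$, truncated to $[0,1/2]$, and the sample versions of $\Delta$ and $\sigma$ into ${\rm RP}_*$. Define
$$
\zeta_{t,\beta}=\ell_{t,\beta}(O;\mu_0,\pi,m_1)-4t\,E(v_{t,\beta})(1-A)(Y-\mu_0),\qquad
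\varphi_{t,\beta}=\zeta_{t,\beta}-E(\zeta_{t,\beta}\mid A).
$$

**Theorem 3.** *Assume (B1) and (B2).*

*(a) We have $\widehat{\rm RP}-{\rm RP}_*=O_p(n^{-1/2}+r_n^2)$, uniformly over any class of laws on which (B1) and (B2) hold uniformly.*

*(b) If $r_n=o(n^{-1/4})$ and $F_1(m_1=\mu_0)=0$, then*
$$
n^{1/2}(\hat\psi-\psi)=n^{-1/2}\sum_{i=1}^n\varphi_{t_*,\beta_*}(O_i)+o_p(1).
$$
*The function $\varphi_{t_*,\beta_*}$ is the efficient influence function in the nonparametric model with $P(A=1)=1/2$. Hence $\widehat{\rm RP}$ is asymptotically normal and efficient. Its asymptotic variance is consistently estimated by cross-fitted substitution.*

The theorem allows the two terms in (3) to coincide on a set of positive probability. For trial design, a lower confidence limit for $\psi$ gives an upper confidence limit for the required sample size, which is proportional to $(1-2\psi)/\psi$.

The rate in (a) is essentially the best possible. Let $\mathcal M_\gamma$ consist of the laws satisfying our assumptions and (B1), with $S\in\Omega_1=[0,1]^d$, for which $\pi$ and $m_1$ lie in the Hölder ball of order $\gamma>0$ and radius $H$. No smoothness is imposed on $F$ or $m_0$.

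**Theorem 4.** *With suitable $\hat\pi$ and $\hat m$, uniformly over $\mathcal M_\gamma$,*
$$
\widehat{\rm RP}-{\rm RP}_*=O_p\big(n^{-1/2}+n^{-2\gamma/(2\gamma+d)}\big).
$$
*If $H$ and $M$ are large enough and $c_0$ is small enough, then for some $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\widetilde{\rm RP}}\ \sup_{P\in\mathcal M_\gamma}
P\Big[|\widetilde{\rm RP}-{\rm RP}_*|\ge c\big\{n^{-1/2}+n^{-2\gamma/(2\gamma+d)}(\log n)^{-6}\big\}\Big]>0,
$$
*where the infimum is over all estimators. Uniform root-$n$ estimation is therefore possible if and only if $\gamma\ge d/2$.*

**Remark 3.** Theorem 3 allows $F_0(D_0)>0$. In that case the formula for $g_{\rm opt}$ involves the values of $m_0$ and $m_1$ at a boundary point of $D_0$. Take the marker laws of simulation setting (4) of Wang et al. (2025), namely $F_1={\rm Unif}(1,3)$ and $F_0={\rm Unif}(2,4)$. Appendix D.3 shows that ${\rm RP}_{g_{\rm opt}}$ cannot then be estimated faster than $n^{-\gamma/(2\gamma+1)}$ over a Hölder ball. Their root-$n$ expansion therefore cannot hold uniformly in this setting, for any finite smoothness.

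## 5 Numerical Examples

Both examples are exact population calculations with binary $Y$.

**Example 1.** Let $S$ have four levels, of which the last two represent a marker response. Take
$$
F_0=(.4,.4,.1,.1),\quad F_1=(.1,.1,.4,.4),\quad m_1=(.25,.45,.4,.8),\quad m_0=m_1-.1 .
$$
Then $\mu_0=.3$ and $\Delta=.25$. Equations (4) are solved by $(t_*,\beta_*)=(540/89,\,115/178)$, which gives
$$
g_*-\mu_0=(-1/20,\,-1/180,\,1/10,\,11/90),\qquad \psi=45/178 .
$$
Another calibrated transformation of the form $\min(m_1,a+b\pi)$ is
$$
g^\dagger=\mu_0+(-19/260,\,-19/260,\,1/10,\,63/130).
$$
It has the same PTE as $g_{\rm opt}$.

| Endpoint | PTE | Squared effect size | Sample size relative to $g_*$ |
|---|---|---|---|
| $Y$ | – | .068 | 7.49 |
| $m_0$ | .600 | .161 | 3.18 |
| $E(Y\mid S)$ | .744 | .214 | 2.39 |
| Wang et al. (2020) | .812 | .238 | 2.15 |
| $g_{\rm opt}$ | .877 | .259 | 1.97 |
| $g^\dagger$ | .877 | .302 | 1.70 |
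| $g_*$ | .333 | .511 | 1.00 |

The response indicator has squared effect size $9/16$, but it is not valid. With $\varepsilon=1$ and $R=(.7,0,.3,0)$, treatment raises the response rate from $.2$ to $.3$ while $\Delta(Q)=-.005$.

**Example 2.** For small $p>0$, let $S\in\{1,2,3\}$ and
$$
F_0=(1-2p,\,p,\,p),\quad F_1=(p,\,1-2p,\,p),\quad m_1=\tfrac12+\tfrac14(-p^2,\,p,\,1),\quad m_0=m_1-\tfrac14(p+2p^3).
$$
Then $\mu_0=1/2$, and both ordering conditions of Wang et al. (2025) hold. As $p\to0$,
$$
\lambda\sim-p^2/4,\qquad \Delta_{g_{\rm opt}}\sim p/2,\qquad \sigma^2_{g_{\rm opt}}\sim p/4,
$$
so $e^2_{g_{\rm opt}}\sim p$. The indicator $I(S\ge2)$ is valid by Lemma 1 with $t=4/p$, and its squared effect size is asymptotic to $1/(6p)$. Thus $e_{g_{\rm opt}}\to0$ while $e_{g_*}\to\infty$.

## 6 Discussion

Choosing a transformation to predict the outcome can cost much of the power available from a marker. Formula (3) recovers that power while keeping the guarantee $\Delta_g\le\Delta$ in every future trial of Section 2.1. The PTE of $g_*$ may be smaller than that of $g_{\rm opt}$. When the size of the effect also matters, Theorem 1(c) describes the best compromise.

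Validity is relative to the stated class of future trials. That class transports $m_1$ and, among affected patients, the control arm. It does not protect against a new harmful pathway that bypasses the marker. Theorem 2 is a local result and makes no claim about all tests at a fixed alternative. Below the threshold $d/2$, the bounds in Theorem 4 differ by a logarithmic factor. We have not studied the finite-sample behavior of the estimators.

---

## Supplementary Materials

### A. Derivation of $g_*$

**Proof of Lemma 1.** Sufficiency follows from (1). Conversely, let $g$ be valid and put $k=g-E_0g$. The set of points $(\int u\,dR,\int k\,dR)$ is convex and misses the open quadrant $\{x<0,\,y>0\}$. By separation there are $a,b\ge0$, not both zero, such that
$$
b\int k\,dR\le a\int u\,dR\qquad\text{for all }R.
$$
Assumption (A1) excludes $b=0$. Taking $R$ to be $F$ conditioned on subsets of $\Omega_1$ gives $k\le tu$ with $t=a/b$. If $\Delta_g>0$, then $0<E_1k\le t\Delta$. Hence $t>0$ and $\mu_0+k/t$ is calibrated. ∎

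**Proof of Theorem 1(a).** Write a calibrated $g$ as $m_1-y$ on $\Omega_1$, with $y\ge0$. Then $\Delta-\Delta_g=E_1y$.

If $F_0(D_0)>0$, we may take $y=0$ and choose a constant value on $D_0$ to make $E_0g=\mu_0$. Otherwise the constraint reads $E_1(ry)=\delta$, so $E_1y\ge\delta/\|r\|_\infty$. Multiples of $I(r>x)$ approach this bound as $x\uparrow\|r\|_\infty$. The second assertion now follows from Lemma 1. ∎

**Proof of Theorem 1(b).** *Step 1: a projection.* Define the convex cones
$$
\mathcal X=\{(k,t)\in L^2(F)\times[0,\infty):k\le tu\},
$$
$$
\mathcal K=\{k:\ E_0k=0\text{ and }(k,t)\in\mathcal X\text{ for some }t\}.
$$
By Lemma 1, $\mathcal K$ is the set of valid $k$ with $E_0k=0$. It is therefore an intersection of closed half-spaces, and so is closed.

If $E_0k=0$, then $\Delta_k=2Ek$ and $\sigma_k^2=4Ek^2-8(Ek)^2$. When $Ek>0$ this gives
$$
e_k^2=\frac{x}{1-2x},\qquad x=\frac{(Ek)^2}{Ek^2}. \tag{7}
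$$
Let $k_*$ be the projection of the constant function $1$ onto $\mathcal K$. Equivalently, $k_*$ maximizes $J(k)=E(2k-k^2)$ over $\mathcal K$. Then $E\{(1-k_*)k\}\le0$ on $\mathcal K$, with equality at $k_*$. Put $\psi=Ek_*=Ek_*^2=J(k_*)$. For $k\in\mathcal K$,
$$
Ek\le E(k_*k)\le\psi^{1/2}\|k\| .
$$
By part (a), $\psi>0$. So the quantity $x$ in (7) is at most $\psi$, with equality only for positive multiples of $k_*$. Finally $\psi<1/2$, since otherwise $k_*$ would equal different constants in the two arms, and $F_0$ and $F_1$ would be mutually singular.

*Step 2: a multiplier.* We use the following fact. Suppose that a linear map $B$ sends a convex cone onto $\mathbb R^j$, and that $J$ is concave and bounded above on the cone. Then there is a vector $b$ such that every maximizer of $J$ subject to $B=0$ maximizes $J-b^{\sf T}B$ over the whole cone. Indeed, $y\mapsto\sup\{J:B=y\}$ is finite and concave on $\mathbb R^j$, and we may take $b$ to be a supergradient at $0$.

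The map $(k,t)\mapsto E_0k$ sends $\mathcal X$ onto $\mathbb R$. It is negative at $(-1,0)$, and by (A2) it is positive at $(I_{D_0},0)$ or at $(u,1)$. Let $T_*=\{t\ge0:k_*\le tu\}$. There is then a $\beta_*$ such that, for every $t\in T_*$, the pair $(k_*,t)$ maximizes $J(k)-2\beta_*E(qk)$ over $\mathcal X$.

For fixed $t$ and $\beta$, pointwise maximization gives
$$
\max_{k\le tu}\ \{J(k)-2\beta E(qk)\}=\Lambda(t,\beta), \tag{8}
$$
and the unique maximizer is $k_{t,\beta}$. Hence, for $t_*\in T_*$,
$$
k_*=k_{t_*,\beta_*},\qquad \Lambda(t,\beta_*)\le\psi=\Lambda(t_*,\beta_*)\le\Lambda(t_*,\beta)\quad\text{for all }t,\beta .
$$
The last inequality follows by inserting $k_*$ into (8). So $(t_*,\beta_*)$ is a saddle point. Since $2\psi=E_1k_*\le t_*\Delta$, we have $t_*>0$. Thus $g_*=\mu_0+k_*/t_*$ is calibrated, and $\Delta_{g_*}=2\psi/t_*\in(0,\Delta]$. ∎

Equations (4) follow from $\partial_\beta\Lambda=-2E_0k_{t,\beta}$ and $\partial_t\Lambda=2\int_{\Omega_1}uv_{t,\beta}\,dF$. We record two further facts.

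- **(F1)** *The maximizers of $\Lambda(\cdot,\beta_*)$ form the set $T_*$, which is a compact subset of $(0,\infty)$.* If $t$ is a maximizer, strict concavity of $J$ gives $k_{t,\beta_*}=k_*$, so $t\in T_*$. The set $T_*$ is closed and bounded away from zero. It is bounded above by (A1), since $k_*$ is bounded.

- **(F2)** *For $t\in T_*$ we have $F_0(1-\beta_*q<tu)>0$, and $\beta_*$ is the only minimizer of $\Lambda(t,\cdot)$.* If the probability were zero, then $F_0(D_0)=0$ and $0=E_0k_*=t\delta$, contrary to (A2). Because it is positive, $E_0k_{t,\beta}$ is positive for $\beta<\beta_*$ and negative for $\beta>\beta_*$.

The set of saddle points is therefore $T_*\times\{\beta_*\}$. On this set, $v_{t,\beta}$ equals $v_*=1-\beta_*q-k_*$.

**Proof of Theorem 1(c).** Consider the pairs $(k,t)\in\mathcal X$ with $E_0k=0$ and $E_1k\ge\tau\Delta t$. Their first coordinates form a convex cone $\mathcal K_\tau$. This cone is closed, because $t\le E_1k/(\tau\Delta)$ stays bounded along convergent sequences. When $E_1k>0$, such a pair corresponds to the calibrated transformation $\mu_0+k/t$, whose PTE is at least $\tau$. By part (a), some pair has $E_1k>\tau\Delta t$.

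As in Step 1, the projection $k_\tau$ of $1$ onto $\mathcal K_\tau$ maximizes the effect size, uniquely up to scale. So the maximizing transformations are the functions $\mu_0+k_\tau/t$ with $(k_\tau,t)$ feasible.

Apply the multiplier fact on $\mathcal X\times[0,\infty)$ to the map
$$
(k,t,y)\mapsto(E_0k,\ E_1k-\tau\Delta t-y).
$$
Its image is a convex cone containing $(0,\pm1)$ and points with first coordinate of either sign, so the image is $\mathbb R^2$. Both $dF_0/dF$ and $dF_1/dF$ are affine in $\pi$. Pointwise maximization of the Lagrangian therefore gives $k_\tau=\min(tu,a'+b'\pi)$, as required. ∎

### B. The Power Envelope

**Proof of Theorem 2.** Let $\varepsilon=cN^{-1/2}$. Under $Q_\varepsilon$, the treated and control marker densities with respect to $F$ are $1\pm\varepsilon(1-q)$. Put
$$
\nu=Ev_*=1-\beta_*-\psi,\qquad w=\frac{v_*-\nu q}{1-\psi}.
$$
For large $N$, the densities $1\pm\varepsilon w$ belong to a trial with $\Delta(Q)=0$. If $\nu=0$, then $w=0$ and this is clear. Otherwise take $Q=(\varepsilon',G,R)$ with
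$$
\varepsilon'=\frac{2\varepsilon\nu}{1-\psi},\qquad \frac{dR}{dF}=\frac{v_*}{\nu},\qquad \frac{dG}{dF}=\frac{1-\varepsilon w-\varepsilon'q}{1-\varepsilon'} .
$$
For large $N$ these are bounded probability densities, and $\int u\,dR=0$ by (4).

Direct substitution gives $1-q-w=(k_*-\psi)/(1-\psi)$, whose second moment is $\rho^2$. The log likelihood ratio of $Q_\varepsilon$ to this null trial is
$$
\sum_{i=1}^N\log\frac{1+\varepsilon(2A_i-1)\{1-q(S_i)\}}{1+\varepsilon(2A_i-1)w(S_i)} .
$$
All functions involved are bounded. By Taylor expansion and the central limit theorem, the sum converges in law to $\mathcal N(-c^2\rho^2/2,\,c^2\rho^2)$ under the null, and to $\mathcal N(c^2\rho^2/2,\,c^2\rho^2)$ under $Q_\varepsilon$. The Neyman–Pearson lemma gives the stated bound.

For the proposed test, under $Q_\varepsilon$ we have $\Delta_{k_*}(Q_\varepsilon)=2\varepsilon\psi$ and $\sigma^2_{k_*}(Q_\varepsilon)\to4\psi(1-\psi)$. The standardized statistic is therefore asymptotically $\mathcal N(c\rho,1)$, and the bound is attained.

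To verify (6), take any sequence $Q_N$ with $\Delta(Q_N)\le0$. Then $\Delta_{g_*}(Q_N)\le0$. Along a subsequence with $\sigma_{g_*}(Q_N)\ge N^{-1/8}$, boundedness of $g_*$ gives Lyapunov's condition and $\hat\sigma_{g_*}/\sigma_{g_*}\to1$ in probability. The limiting level is then at most $\alpha$. Along a subsequence with $\sigma_{g_*}(Q_N)<N^{-1/8}$, Chebyshev's inequality shows that the rejection probability tends to zero. ∎

### C. Asymptotic Properties of the Estimators

Write $\theta=(t,\beta)$. Constants denoted by $C$ depend only on $c_0$ and $M$.

**Lemma 2.** *Assume (B1). Let $\tilde\Lambda=\Lambda+W$ be continuous on $\Theta$, and let $\tilde\psi=\max_t\min_\beta\tilde\Lambda$. Fix $t_*\in T_*$. Let $\tilde t$ maximize $\tilde\Lambda(\cdot,\beta_*)$ and let $\tilde\beta$ minimize $\tilde\Lambda(t_*,\cdot)$. Then*
$$
\psi+W(t_*,\tilde\beta)\le\tilde\Lambda(t_*,\tilde\beta)\le\tilde\psi\le\tilde\Lambda(\tilde t,\beta_*)\le\psi+W(\tilde t,\beta_*). \tag{9}
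$$
*As $\sup|W|\to0$, both $(\tilde t,\tilde\beta)$ and all max–min solutions approach $T_*\times\{\beta_*\}$. If $\tilde\Lambda$ is the function (2) of another law and $\sup|W|$ is small, then all its unrestricted saddle points are interior to $\Theta$, and its saddle value is $\tilde\psi$.*

*Proof.* The inner inequalities in (9) follow from the definition of $\tilde\psi$, and the outer ones from the saddle property of $\Lambda$. Limit points of the optimizers solve the corresponding problems for $\Lambda$, so (F1) and (F2) give the convergence.

In the last case $\tilde\Lambda$ is concave–convex, so it has a saddle point relative to $\Theta$. For small $\sup|W|$ all such points are interior, and are therefore unrestricted saddle points. The set of unrestricted saddle points is convex and cannot meet the boundary of $\Theta$, so it lies in the interior. ∎

**Bias of the score.** Let $\Lambda(\theta;\mu)$ be (2) with $\mu$ in place of $\mu_0$, and write its integrand as $f(q,m_1)$. Then $f=2k-k^2-2\beta qk$. Its gradient is $(-2\beta k,\,2tv)$, which is Lipschitz. With $\bar q=2(1-\bar\pi)$, formula (5) gives
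$$
E(\ell\mid S)=f(\bar q,\bar m)+\nabla f(\bar q,\bar m)^{\sf T}(q-\bar q,\ m_1-\bar m)+2t\bar v\,(\pi/\bar\pi-1)(m_1-\bar m)
$$
on $\Omega_1$. On $D_0$ there is no bias. Thus, for $\bar\pi$ and $\bar m$ with the ranges in (B2), uniformly in $\theta\in\Theta$ and $\mu\in[0,1]$,
$$
|E\ell_\theta(O;\mu,\bar\pi,\bar m)-\Lambda(\theta;\mu)|\le C\big(\|\bar\pi-\pi\|^2+\|\bar m-m_1\|^2\big), \tag{10}
$$
with norms taken over $\Omega_1$. Similarly,
$$
|\Lambda(\theta;\mu)-\Lambda(\theta)+2tE(v_\theta)(\mu-\mu_0)|\le C(\mu-\mu_0)^2. \tag{11}
$$

**Proof of Theorem 3.** The scores (5) are uniformly bounded. They are uniformly Lipschitz in $(\theta,\mu)$ and in the values of $\bar\pi$ and $\bar m$. For fixed $(\bar\pi,\bar m)$, the class indexed by $(\theta,\mu)$ therefore has bracketing entropy at most $3\log(C/x)$ at scale $x$.

Condition on the data outside fold $j$ and on the treatment labels within it. We use the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35). It bounds the expected supremum of an empirical process by a constant times the bracketing entropy integral, taken up to the $L^2$ norm of an envelope.

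Applied to the scores, this inequality gives $\sup_{\theta,\mu}|(\hat E_{aj}-E_a)\ell|=O_p(n^{-1/2})$. Together with (10) and (11),
$$
\sup_\Theta|\hat\Lambda-\Lambda|=O_p(n^{-1/2}+r_n^2),
$$
uniformly in the law. By (9), the same bound holds for $\hat\psi-\psi$. Under (B1), ${\rm RP}_*$ is a uniformly locally Lipschitz function of $(\psi,\Delta,\sigma^2)$. This proves (a).

For (b), apply the same inequality to the differences between the estimated and true scores. Their envelope has norm $O_p(r_n)=o_p(1)$, so their centered sample means are uniformly $o_p(n^{-1/2})$. The true scores form a Donsker class, so $\hat\mu_0$ may be replaced by $\mu_0$ in their centered means. Using (10), (11) and the usual expansion of $\hat\mu_0$, we obtain
$$
\sup_{\theta\in\Theta}\Big|\hat\Lambda(\theta)-\Lambda(\theta)-n^{-1}\sum_{i=1}^n\varphi_\theta(O_i)\Big|=o_p(n^{-1/2}). \tag{12}
$$

The function $\varphi_\theta$ is the same at every saddle point. If $v_*=0$, it does not involve $t$. Otherwise $tu=k_*$ on the non-null set $\{v_*>0\}$. Since $u\ne0$ almost everywhere, $T_*$ is then a single point. The stated expansion now follows from (12), Lemma 2 and asymptotic equicontinuity.

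For efficiency, consider the paths $dP_x=(1+xh)\,dP$, where $h$ is bounded and $E(h\mid A)=0$. Along such a path $\Omega_1$ is unchanged, and $\pi$, $m_1$ and $\mu_0$ change by $O(x)$ uniformly. Applying (10) and (11) under $P_x$, with the values under $P$ as trial values, gives
$$
\Lambda_{P_x}(\theta)=\Lambda(\theta)+xE(\varphi_\theta h)+O(x^2)
$$
uniformly on $\Theta$. By Lemma 2, the derivative of $\psi(P_x)$ at $x=0$ is $E(\varphi_{t_*,\beta_*}h)$. Since $E(\varphi_{t_*,\beta_*}\mid A)=0$, this gradient lies in the tangent space and is the efficient influence function.

The sample versions of $\Delta$ and $\sigma^2$ are also efficient, so the delta method gives the claim for $\widehat{\rm RP}$. By Lemma 2, the estimated influence functions are $L^2$-consistent. They are also bounded, so their cross-fitted sample covariance is consistent. ∎

**Proof of Proposition 1.** By Lemma 2 and the bound on $\sup|\hat\Lambda-\Lambda|$, the pair $(\hat t,\hat\beta)$ approaches $T_*\times\{\beta_*\}$. In particular, $\hat t$ is bounded away from zero with probability tending to one. The functions $\hat g_x$ then belong to a bounded two-parameter Lipschitz class that does not depend on fold 1. Hence
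$$
\sup_{x\in[0,1]}|\hat E_{01}\hat g_x-E_0\hat g_x|=O_p(n^{-1/2}).
$$
For fixed $x>0$,
$$
E_0\hat g_x-\mu_0\ge\min_{t\in T_*}E_0\min\{u,\ x+(1-\beta_*q)/t\}+o_p(1).
$$
The minimum is positive by (F1), (F2) and $E_0k_*=0$. So $\hat x$ exists with probability tending to one, and $\hat x\to0$ in probability.

Because of the margin $n^{-1/2}\log n$, with probability tending to one we have $E_0\hat g\ge\mu_0$ as well as $\hat g\le m_1$. Then $\hat g-E_0\hat g\le u$, and (1) gives the first claim. The second follows from $\|\hat t(\hat g-\mu_0)-k_*\|\to0$ in probability. ∎

### D. Minimax Rates

#### D.1 The upper bound in Theorem 4

A Hölder ball on $[0,1]^d$ has an $x$-net in the supremum norm with log-cardinality $O(x^{-d/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For bounded responses, the variance of an excess squared loss is at most a constant times its mean. Bernstein's inequality and a union bound therefore show that least squares over the net has squared $L^2$ error $O_p(x^2+x^{-d/\gamma}/n)$, uniformly over design distributions.

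Take $x=n^{-\gamma/(2\gamma+d)}$. Regress $A$ on $S$, regress $Y$ on $S$ in the treated arm, and truncate the fits to the ranges in (B2). Since $dF_1/dF\ge2c_0$, condition (B2) holds uniformly with $r_n=x$. Theorem 3(a) gives the bound.

#### D.2 The lower bound in Theorem 4

*The base law.* Let $F$ put mass $1/4$ uniformly on each of four disjoint closed cubes $B_1,\dots,B_4$ in $[0,1]^d$. Let $Y$ be binary with $m_0\equiv.3$. On the four cubes take
$$
q=(1.6,\,1.6,\,.4,\,.4),\qquad u=(-1/20,\,-1/180,\,1/10,\,1/2),
$$
and extend both functions smoothly. At $\theta_*=(540/89,\,115/178)$,
$$
1-\beta_*q=(-3,-3,66,66)/89,\qquad t_*u=(-27,-3,54,270)/89 .
$$
Equations (4) hold, and the saddle value is $\psi_0=45/178$. The truncation is strictly active on $B_1$ and $B_3$ and strictly inactive on $B_4$. On $B_2$ the two terms are equal.

The contributions of $B_1$ and $B_3$ make $\Lambda$ locally strongly concave in $t$, and that of $B_4$ makes it locally strongly convex in $\beta$. Hence, for some $c'>0$, on $\Theta$,
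$$
\Lambda(t,\beta_*)\le\psi_0-c'(t-t_*)^2,\qquad \Lambda(t_*,\beta)\ge\psi_0+c'(\beta-\beta_*)^2. \tag{13}
$$
We perturb only $m_1$. By Lemma 2, uniformly small perturbations of bounded Hölder norm remain in $\mathcal M_\gamma$. For these laws ${\rm RP}_*$ is a smooth function of $(\psi,\mu_1)$, and both partial derivatives are nonzero at the base law.

*The parametric term.* Add $n^{-1/2}$ to $m_1$ on $B_4$. This leaves $\psi$ unchanged and changes $\mu_1$ by $.4\,n^{-1/2}$. The Kullback–Leibler divergence between the two samples is bounded. Le Cam's two-point argument gives the rate $n^{-1/2}$. It remains to treat $\gamma<d/2$.

*An expansion.* Add to $m_1$ a function $\eta$ with $|\eta|\le\kappa$, supported on a subset of $B_2$ of volume $p$. Let $W$ be the resulting change in $\Lambda$, and write $\eta_-=\max(-\eta,0)$. By (2), $W(\theta_*)=-t_*^2E\eta_-^2$, and $\nabla W=O(p\kappa)$ uniformly on $\Theta$. Insert these facts and (13) into the inner inequalities of (9). Since $a|y|-c'y^2\le a^2/(4c')$ for all $a,y$, we get
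$$
\psi=\psi_0-t_*^2E\eta_-^2+O(p^2\kappa^2). \tag{14}
$$

*Two priors.* Let $L$ be the smallest odd integer that is at least $\max(3,\log n)$. For small constants $c_1$ and $c_2$, put
$$
b=n^{-1/(2\gamma+d)},\qquad \kappa=c_1b^\gamma,\qquad J_n=\lfloor c_2L^{-3}b^{-d}\rfloor,\qquad p=J_nb^d .
$$
Choose $J_n$ disjoint cubes of side $b$ in $B_2$. On cube $j$ place a rescaled copy $\chi_j$ of a fixed nonzero smooth bump with values in $[0,1]$. Let $\eta=\kappa\sum_j\xi_j\chi_j$ with $|\xi_j|\le1$. Its Hölder norm is $O(c_1)$.

Under the prior $\Pi_\pm$, the $\xi_j$ are independent copies of $-\cos\omega$, where the angle $\omega$ has density proportional to $1\pm\cos L\omega$ on the circle. By orthogonality of the cosines, both priors have mean zero and they share all moments of order less than $L$. On the other hand, for odd $L$,
$$
\Big|\int_{\cos\omega>0}\cos^2\omega\,\cos L\omega\,d\omega\Big|=\frac4{L(L^2-4)} .
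$$
Now $E\eta_-^2$ is a fixed multiple of $\kappa^2b^d\sum_j(\xi_j)_-^2$. Its means under the two priors differ by a quantity of order $\kappa^2pL^{-3}$. Its standard deviation is $O(\kappa^2pJ_n^{-1/2})$, which is negligible in comparison. For small $c_2$, the remainder in (14) is at most a quarter of the resulting gap in $\psi$.

The change in $\mu_1$ has prior mean zero and is $O_p(\kappa b^dJ_n^{1/2})=O_p(n^{-1/2})$. This is also negligible, because $\gamma<d/2$. Under the two priors, ${\rm RP}_*$ therefore lies with probability tending to one in two sets separated by a constant multiple of
$$
\kappa^2L^{-6}\asymp n^{-2\gamma/(2\gamma+d)}(\log n)^{-6}.
$$

*The mixtures are indistinguishable.* The law of $(S_i,A_i)_{i\le n}$ does not depend on $\xi$, so we condition on these variables. The small cubes then contribute independently. By a Chernoff bound, with probability tending to one, all of them contain $O(nb^d)=O(b^{-2\gamma})$ observations.

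Let $m^\circ$ be the base value of $m_1$ on $B_2$. The likelihood ratio of the treated outcomes in cube $j$, relative to the base law, is
$$
\prod_i(1+\xi_jX_i)=\sum_{l\ge0}\xi_j^lU_l,\qquad X_i=\frac{\kappa\chi_j(S_i)(Y_i-m^\circ)}{m^\circ(1-m^\circ)},
$$
where $U_l$ is the $l$th elementary symmetric polynomial in the $X_i$. Under the base law the $X_i$ are independent and centered, and $\sum_iEX_i^2\le1$ for small $c_1$. So the $U_l$ are orthogonal, with $EU_l^2\le1/l!$.

Because the moments below order $L$ agree, the $L^1$ distance between the two mixtures in one cube is at most $2(\sum_{l\ge L}1/l!)^{1/2}$. Summing over $J_n\le n$ cubes gives $O\{n(L!)^{-1/2}\}\to0$. No test can therefore distinguish the priors. An estimator with error below half the separation would provide such a test, and this proves the lower bound. ∎

#### D.3 Proof of Remark 3

For these marker laws, the formula of Wang et al. (2025) sets $g_{\rm opt}$ equal to $m_1$ on $[1,2)$, to $m_1+\lambda$ on $[2,3]$, and to $m_0+c$ on $(3,4]$, where
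$$
\lambda=\tfrac12\int_2^3(m_0-m_1)\,ds+\tfrac12(m_0-m_1)(3),\qquad c=\tfrac12\int_2^3(m_0-m_1)\,ds-\tfrac12(m_0-m_1)(3).
$$
Let $Y$ be binary with $m_0\equiv1/4$. Compare $m_1\equiv1/2$ with
$$
m_1(s)=1/2+b^\gamma\chi\{(s-3)/b\},
$$
where $\chi$ is a smooth bump with $\chi(0)=1$ and $b=n^{-1/(2\gamma+1)}$.

Put $x=b^\gamma/2$. Under the perturbed law, $\lambda=-1/4-x+o(x)$ and $c=x+o(x)$. The bump itself contributes $o(x)$ to all means and variances. Hence
$$
\Delta_{g_{\rm opt}}=\tfrac12(\tfrac14-x)+o(x),\qquad \sigma^2_{g_{\rm opt}}=\tfrac12(\tfrac14+x)^2+o(x).
$$
The effect size of $g_{\rm opt}$ moves from $2^{-1/2}$ to $2^{-1/2}(1-8x)+o(x)$, while $\Delta/\sigma$ changes by $o(x)$. The Kullback–Leibler divergence between the samples is $O(nb^{2\gamma+1})=O(1)$. Le Cam's two-point argument gives the lower bound $n^{-\gamma/(2\gamma+1)}$. ∎
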